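\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,float,enumitem,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{claim}[lem]{Claim}
\newtheorem{fact}[lem]{Fact}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
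\newcommand{\vcu}{\mathsf{VC}_{\cU}}

\title{Optimal Rates for Agnostic Semi-Supervised Robust Learning:\\ Binary Is Fast, Ternary Is Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labeled and unlabeled examples are needed to learn an adversarially robust classifier in the agnostic setting. Let $\eta$ be the best robust error in the hypothesis class and let $d$ be its $\vcu$-dimension, which can be far smaller than its supervised sample complexity $\Lambda$. Attias, Hanneke and Mansour obtained error $3\eta+\alpha$ from $\tilde O(d/\alpha^2)$ labeled examples, and showed that such a budget allows no factor below $3/2$. We determine both sample sizes needed for expected error $(3/2+\gamma)\eta+\alpha$, in the worst case and up to logarithmic factors, for every $\gamma\in[0,1]$ and every finite label set.

For binary classification, $\tilde\Theta(d/\alpha)$ labeled examples are necessary and sufficient. This is the realizable rate, and it holds even at $\gamma=0$, with no assumption on the noise. With three or more label values, the answer changes to $\tilde\Theta\big(d/(\alpha(\alpha+\gamma))\big)$. In both cases, the optimal number of unlabeled examples is $\tilde\Theta\big(\Lambda/(\alpha(\alpha+\gamma))\big)$. A high-probability guarantee costs an additive term that does not depend on the class.
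\end{abstract}

\section{Introduction}

In this paper, we study semi-supervised learning of classifiers that must withstand perturbations at test time. A learner is given a hypothesis class $\cH\subseteq\cY^{\cX}$ and a map $\cU$ that assigns to each point $x$ its set $\cU(x)$ of allowed perturbations. It receives $m$ labeled examples from an unknown distribution $\cD$ over $\cX\times\cY$, and $m_u$ unlabeled examples from the marginal of $\cD$. A classifier is \emph{robustly correct} on $(x,y)$ if it outputs $y$ on all of $\cU(x)$. The goal is a classifier with robust error at most $c\,\eta+\alpha$, where $\eta$ is the best robust error in $\cH$.

Unlabeled data is useful here because the stability of a classifier around a point can be checked without the label of that point. Attias, Hanneke and Mansour \cite{AHM22} made this precise. When $\eta=0$, they showed that the labeled sample complexity is $\tilde\Theta(d/\alpha)$, where $d=\vcu(\cH)$ is a dimension that can be arbitrarily smaller than the supervised sample complexity.

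For $\eta>0$, their learner attains $c=3$ with $\tilde O(d/\alpha^2)$ labeled examples, and their lower bound excludes $c<3/2$. This leaves open what it costs to come close to the barrier $3/2$. Ordinary PAC learning suggests an answer. There the barrier is $c=1$, and the factor $1+\gamma$ costs $\tilde\Theta\big(d/(\alpha(\alpha+\gamma))\big)$ examples \cite{DGL96}, so the rate deteriorates as $\gamma\to0$. We show that robust learning follows this pattern when there are at least three label values. With two label values, there is no deterioration at all.

\subsection*{Main results}

Let $k=|\cY|$, and let $\Lambda$ be the number of examples needed for supervised robust learning to constant accuracy in the realizable setting. For $k\geq3$, let $d$ be the Natarajan version of $\vcu$ (Section~\ref{sec:prelim}). Up to logarithmic factors, the worst-case sample sizes for expected error $(3/2+\gamma)\eta+\alpha$ are as follows.
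\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & labeled & unlabeled\\ \hline
$k=2$ & $d/\alpha$ & $\Lambda/(\alpha(\alpha+\gamma))$\\
$k\geq3$ & $d/(\alpha(\alpha+\gamma))$ & $\Lambda/(\alpha(\alpha+\gamma))$
\end{tabular}
\end{center}
\begin{itemize}[leftmargin=*]
\item We give one algorithm that attains all four bounds (Theorem~\ref{thm:main}). For $k=2$, it reaches $\frac32\eta+\alpha$ with essentially the number of labeled examples that the realizable problem already requires.
\item For $k=2$, the error $\frac32\eta+\alpha$ can be guaranteed with high probability using $\tilde O(d/\alpha+1/\alpha^2)$ labeled examples (Corollary~\ref{cor:pac}).
\item We prove matching lower bounds:
\begin{itemize}
\item Three label values force the slow labeled rate, even if the marginal distribution is known (Theorem~\ref{thm:three}).
\item The unlabeled rate is slow for every $k\geq2$, unless the number of labeled examples grows with $\Lambda$ (Theorem~\ref{thm:unl}).
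\end{itemize}
\end{itemize}

\paragraph{Techniques:} We first relabel small sets of unlabeled points in all possible ways. This gives $\exp(\tilde O(d))$ candidate labelings, one of which nearly agrees with the best hypothesis wherever that hypothesis is stable. Choosing among this many options by empirical error would cost $\sqrt{d/m}$, and there is no noise condition to reduce that cost. We instead keep weights on the candidates and solve a game in each round. The solution is a randomized classifier together with a weight update, such that any error above the target is paid for by growth in the weight of the right candidate.

By the minimax theorem, it suffices to solve a Bayesian version of this game. There we use majority votes of posterior samples. Their excess error is at most a covariance, of the order of the \emph{square root} of the information in the next label. For binary labels, we occasionally replace the vote by the AND or the OR of three samples. This gains a variance term that absorbs the covariance and removes the square root.

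\subsection*{Related work}

The closest work is \cite{AHM22}, from which we take the model and the view of a hypothesis as a partial concept. In their high-probability formulation, Corollary~\ref{cor:pac} halves the approximation factor and also reduces the number of labeled examples by a factor of about $\min(d,1/\alpha)$. Ashtiani, Pathak and Urner \cite{APU25} give simpler learners in a tolerant variant of the model, with bounds comparable to those of \cite{AHM22}. We use a supervised robust learner only as a black box. Such learners exist for all binary VC classes \cite{MHS19}, and recent ones have sample complexity linear in the VC-dimension \cite{Mon26,HS26}.

Relabeling a sample so that a realizable learner can be run on it is due to Beimel, Nissim and Stemmer \cite{BNS15}. Nandi and Bassily \cite{NB20} combined it with resampling to remove a factor of $3$ in private classification. Covers obtained by enumerating labelings appear in \cite{ABM19,HKLM22,APU25}, and compression by boosting appears in \cite{MY16,MHS19,AHHM21}. Our Lemma~\ref{lem:cand} is a combination of these known tools.

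\paragraph{Other related works:} The game we solve is a form of exploration by optimization \cite{LS20}, in the high-probability version of \cite{FRSS22}. Comparing the error of posterior sampling with its information gain goes back to \cite{RV16}. Minimax duality was used to find the optimal approximation factor in density estimation in \cite{BKM19}. Fast rates without noise conditions were obtained in \cite{BZ21} for classifiers that may abstain.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:} The label set $\cY$ has size $k\geq2$, and $\cY=\{-1,+1\}$ when $k=2$. The perturbation map satisfies $x\in\cU(x)$. Ties in plurality votes are broken in a fixed order. We make the usual measurability assumptions. The notation $\tilde O$ hides logarithmic factors. In bounds on the labeled sample size, these never involve $\Lambda$.

\paragraph{Robust error:} For $f:\cX\to\cY$, let $f^{\cU}(x)=b$ if $f$ equals $b$ on all of $\cU(x)$, and let $f^{\cU}(x)=\star$ if $f$ is not constant on $\cU(x)$. Define
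\[
R(f;\cD)\triangleq\Pb_{(x,y)\sim\cD}\big[f^{\cU}(x)\neq y\big],\qquad \eta\triangleq\inf_{h\in\cH}R(h;\cD).
\]
We omit $\cD$ when it is clear. For a distribution $Q$ over classifiers, $R(Q)\triangleq\E_{f\sim Q}R(f)$. Thus the perturbation may depend on the classifier that was drawn.

\paragraph{Dimension:} The \emph{dimension} of $(\cH,\cU)$ is the largest $d$ for which there are points $x_1,\ldots,x_d$ and two-element sets $Y_1,\ldots,Y_d\subseteq\cY$ such that every vector in $Y_1\times\cdots\times Y_d$ equals $(h^{\cU}(x_1),\ldots,h^{\cU}(x_d))$ for some $h\in\cH$. For $k=2$, this is $\vcu(\cH)$.

\paragraph{Supervised learner:} We fix a map $\cB$ from tuples of $\Lambda\geq1$ labeled examples to classifiers with the following property. If $R(h;P)=0$ for some $h\in\cH$, then $R(\cB(S);P)\leq1/3$ with probability at least $2/3$ over $S\sim P^{\Lambda}$.

\begin{defn}[$(\gamma,\alpha)$-learner]\label{def:learner}
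Let $\gamma\in[0,1]$ and $\alpha\in(0,1)$. A randomized algorithm is a $(\gamma,\alpha)$-learner for $(\cH,\cU)$ with sample sizes $(m,m_u)$ if for every $\cD$, given $m$ labeled and $m_u$ unlabeled independent examples, it outputs a classifier $f$ with
\[
\E\,R(f;\cD)\leq\left(\tfrac32+\gamma\right)\eta+\alpha .
\]
\end{defn}

We use the following standard consequence of the multiplicative Chernoff bounds.

\begin{fact}\label{fact:ch}
Let $\hat\mu$ be the average of $N$ independent Bernoulli variables with mean $\mu$, and let $\theta,\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$:
\[
\mu\leq(1+\theta)\hat\mu+\frac{2\ln(1/\delta)}{\theta N},\qquad\qquad
\hat\mu\leq(1+\theta)\mu+\frac{2\ln(1/\delta)}{\theta N}.
\]
\end{fact}

\subsection{Previous work on the agnostic setting \cite{AHM22}}

The learner of \cite{AHM22} treats $\{h^{\cU}:h\in\cH\}$ as a partial concept class. From $\tilde O(d/\alpha^2)$ labeled examples, it finds a predictor whose ordinary error is about $\eta$. It labels the unlabeled sample with this predictor and runs an agnostic supervised robust learner on the result. The best robust error with respect to the new labels is at most about $2\eta$, and returning to the true labels costs another $\eta$. Our proofs do not use their upper or lower bounds.

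\section{Semi-Supervised Robust Learning in the Agnostic Setting}

In this section we prove the upper bounds. Let $d\geq1$ be an upper bound on the dimension. Given $\gamma\in[0,1]$ and $\alpha,\beta\in(0,1)$, we set
\begin{equation}\label{eq:par}
\theta=\frac{\alpha+\gamma}{20},\qquad \eps=\frac{\alpha}{20},\qquad \delta=\frac\beta4,\qquad
K=\begin{cases}3\cdot10^6&\text{if }k=2,\\ 4/\theta&\text{if }k\geq3.\end{cases}
\end{equation}
The difference between the two rates comes entirely from $K$.

\subsection*{Overview}

The algorithm places all $n=m+m_u$ points in a pool $(x_1,\ldots,x_n)$ and works in two phases. The first phase sees no labels. It builds a small set $\cG\subseteq\cY^n$ of candidate labelings and two finite sets of classifiers $\cF_0\subseteq\cF$ (Section~\ref{sec:cand}). The second phase reads the labels of $m$ random pool points and outputs a distribution over $\cF$ (Section~\ref{sec:alg}). The number of labels that it needs depends on $|\cG|$ and not on $|\cF|$.

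For $g,y\in\cY^n$ and classifiers $f,h$, define
\[
L(f,y)\triangleq\frac1n\sum_{i=1}^n\ind\big(f^{\cU}(x_i)\neq y_i\big),\qquad
B(g,h,y)\triangleq1-\frac1n\sum_{i=1}^n\ind\big(h^{\cU}(x_i)=g_i=y_i\big).
\]
Here $L$ is the robust error on the pool, and we write $L(Q,y)=\E_{f\sim Q}L(f,y)$. The benchmark $B$ credits $h$ only at points where it is robustly correct and agrees with $g$.

\subsection{Reduction to finitely many candidates}\label{sec:cand}

Let $r(t)\triangleq\lfloor18\ln t\rfloor+1$. Algorithm~\ref{alg:cand} uses $\cB$ and a non-robust weak learner $\cB_0$, which maps $s_0=O(d\log(dk))$ labeled indices to a vector in $\cY^n$. We define $\cB_0$ in Appendix~\ref{app:cand}.

\begin{algorithm}[H]
\caption{$\cA_{\sf Cand}$: Candidates by Relabeling}\label{alg:cand}
\begin{algorithmic}[1]
\REQUIRE Unlabeled pool $(x_1,\ldots,x_n)$, parameters $\eps,\delta$.
\STATE Let $\cF_0$ consist of all plurality votes of $r(n)$ classifiers $\cB(S)$, where each $S$ is a tuple of $\Lambda$ pool points with arbitrary labels.
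\STATE Let $\cF$ consist of all plurality votes of $1$, $3$ or $7$ members of $\cF_0$. If $k=2$, add all pointwise minima and maxima of $3$ members. Repetitions are allowed throughout.
\STATE Let $n_0$ be the least positive integer with $(n_0k)^{\ell}e^{-\eps(n_0-\ell)}\leq\delta$, where $\ell=s_0\,r(n_0)$. Draw $n_0$ independent uniform indices from $[n]$.
\STATE Let $\cG$ consist of all coordinatewise plurality votes of $r(n_0)$ vectors $\cB_0(S)$, where each $S$ is a tuple of $s_0$ drawn indices with arbitrary labels.
\STATE Output $\cG,\cF_0,\cF$.
\end{algorithmic}
\end{algorithm}

The guarantees of this phase are proved in Appendix~\ref{app:cand}.

\begin{lem}\label{lem:cand}
We always have $\ln|\cG|=O\big(d\log^3\frac{dk}{\eps\delta}\big)$. Fix $h_0\in\cH$, and let $(x_i,y_i)_{i\leq n}\sim\cD^n$, where $n\geq C\frac{\Lambda}{\theta\eps}\log^2\frac{\Lambda k}{\theta\eps\delta}$ for a large enough absolute constant $C$. With probability at least $1-3\delta$, both of the following hold:
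\begin{enumerate}[label=(\alph*)]
\item There are $g\in\cG$ and $h\in\cF_0$ with $B(g,h,y)\leq(1+\theta)R(h_0)+2\eps$.
\item Every $f\in\cF$ satisfies $R(f)\leq(1+\theta)L(f,y)+\eps$.
\end{enumerate}
\end{lem}

\subsection{The learning algorithm}\label{sec:alg}

Let $\Omega\triangleq\cG\times\cF_0\times\cY^n$. This finite set is known before any label is read.

\begin{defn}[Admissible move]
Let $\pi$ be a distribution on $\cG$ with full support. A \emph{move} consists of a distribution $Q$ on $\cF$ and, for each $i\in[n]$ and $b\in\cY$, a distribution $\pi^{i,b}$ on $\cG$ with full support. It is \emph{admissible for $\pi$} if every $(g,h,y)\in\Omega$ satisfies
\begin{equation}\label{eq:adm}
L(Q,y)-\left(\tfrac32+\theta\right)B(g,h,y)-2K\left(1-\frac1n\sum_{i=1}^n\sqrt{\frac{\pi(g)}{\pi^{i,y_i}(g)}}\right)\leq\eps .
\end{equation}
\end{defn}

The distribution $\pi^{i,b}$ gives the new weights if the next labeled example turns out to be $(x_i,b)$.

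\begin{algorithm}[H]
\caption{$\cA_{\sf Rob}$: Agnostic Semi-Supervised Robust Learner}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $m$ labeled examples, $m_u$ unlabeled examples, parameters $\gamma,\alpha,\beta$.
\STATE Arrange all $n=m+m_u$ points in a uniformly random order $(x_1,\ldots,x_n)$.
\STATE $(\cG,\cF_0,\cF)\leftarrow\cA_{\sf Cand}(x_1,\ldots,x_n,\eps,\delta)$. Let $\pi_1$ be uniform on $\cG$.
\FOR{$t=1,\ldots,m$}
\STATE Choose a move $\big(Q_t,(\pi_t^{i,b})_{i,b}\big)$ that is admissible for $\pi_t$, as a function of $\pi_t$ and the output of the first phase.
\STATE Let $j$ be the number of distinct indices among $i_1,\ldots,i_{t-1}$. With probability $j/n$, let $i_t$ be uniform among these $j$ indices. Otherwise, let $i_t$ be the pool index of the next unused labeled example.\label{step:sample}
\STATE $\pi_{t+1}\leftarrow\pi_t^{i_t,\,y_{i_t}}$.
\ENDFOR
\STATE Output $Q=\frac1m\sum_{t=1}^mQ_t$.
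\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\lambda=\log\frac{2dk}{\alpha\beta}$. There are sample sizes
\[
m=\begin{cases}O\left(\dfrac{d\,\lambda^3}{\alpha}\right)&\text{if }k=2,\\[3mm]
O\left(\dfrac{d\,\lambda^3}{\alpha(\alpha+\gamma)}\right)&\text{if }k\geq3,\end{cases}
\qquad\quad
m_u=O\left(\frac{\Lambda}{\alpha(\alpha+\gamma)}\log^2\frac{2\Lambda k}{\alpha\beta}\right),
\]
such that for every $\cD$, with probability at least $1-\beta$, the output of $\cA_{\sf Rob}$ satisfies
\[
R(Q)\leq\left(\tfrac32+\gamma\right)\eta+\alpha .
\]
In particular, running $\cA_{\sf Rob}$ with parameters $(\gamma,\alpha/2,\alpha/2)$ and drawing $f\sim Q$ gives a $(\gamma,\alpha)$-learner.
\end{thm}

The proof rests on two lemmas. For a distribution $\nu$ on $\Omega$, let $q_{g,i}(b)\triangleq\nu(y_i=b\mid g)$, taken to be uniform if $g$ has probability zero. The quantity
\[
J_i(\nu)\triangleq\sum_{b\in\cY}\Var_{g\sim\nu}\left(\sqrt{q_{g,i}(b)}\right)
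\]
measures how much the label $y_i$ reveals about $g$. The first lemma is the main step, and we prove it in Section~\ref{sec:round}.

\begin{lem}[Excess error is bounded by information]\label{lem:round}
For every distribution $\nu$ on $\Omega$, there is a distribution $Q$ on $\cF$ with
\[
\E_\nu L(Q,y)\leq\left(\tfrac32+\theta\right)\E_\nu B(g,h,y)+\frac Kn\sum_{i=1}^nJ_i(\nu).
\]
\end{lem}

\begin{lem}[Admissible moves exist]\label{lem:move}
Every distribution $\pi$ on $\cG$ with full support has an admissible move.
\end{lem}

\begin{proof}
Let $\Psi(M,\nu)$ be the expectation under $\nu$ of the left side of \eqref{eq:adm}, for the move $M$. The moves form a convex set, on which $\Psi$ is continuous and convex. Also, $\Psi$ is linear in $\nu$, which ranges over a compact simplex. By Sion's minimax theorem \cite{Sio58}, $\inf_M\max_\nu\Psi=\max_\nu\inf_M\Psi$. Since $\eps>0$, it suffices to show that $\inf_M\Psi(M,\nu)\leq0$ for each $\nu$.

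Take $Q$ from Lemma~\ref{lem:round}. Put $\mu_i(b)=\sum_g\pi(g)q_{g,i}(b)$. For $\tau\in(0,1)$, define
\[
\pi^{i,b}(g)=(1-\tau)\,\frac{\pi(g)\,q_{g,i}(b)}{\mu_i(b)}+\tau\,\pi(g),
\]
with $\pi^{i,b}=\pi$ if $\mu_i(b)=0$. Then
\begin{align*}
\sqrt{1-\tau}\;\E_\nu\sqrt{\frac{\pi(g)}{\pi^{i,y_i}(g)}}
&\leq\E_{g\sim\nu}\sum_b\sqrt{q_{g,i}(b)\,\mu_i(b)}\\
&=1-\frac12\sum_b\E_{g\sim\nu}\Big(\sqrt{q_{g,i}(b)}-\sqrt{\mu_i(b)}\Big)^2\;\leq\;1-\frac{J_i(\nu)}2,
\end{align*}
where the last step holds because $\mu_i$ does not depend on $g$. Letting $\tau\to0$ and applying Lemma~\ref{lem:round} gives $\inf_M\Psi(M,\nu)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard each unlabeled point as an example from $\cD$ whose label is hidden. The fully labeled pool is distributed as $\cD^n$. It is independent of the positions of the labeled examples, which form a uniformly random sequence of distinct indices. Hence Step~\ref{step:sample} produces indices $i_1,\ldots,i_m$ that are i.i.d.\ uniform on $[n]$, and independent of the pool and of $\cG$.

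Fix $h_0\in\cH$ with $R(h_0)\leq\eta+\eps$. Condition on a pool and a set $\cG$ for which the conclusions of Lemma~\ref{lem:cand} hold. Take $g,h$ from part (a), so that $B(g,h,y)\leq(1+\theta)\eta+4\eps$. Let
\[
a_t=\frac1n\sum_{i=1}^n\sqrt{\pi_t(g)/\pi_t^{i,y_i}(g)}.
\]
This is the conditional expectation of $\sqrt{\pi_t(g)/\pi_{t+1}(g)}$ given $i_1,\ldots,i_{t-1}$. Therefore the product
\[
\prod_{t=1}^m\frac1{a_t}\sqrt{\frac{\pi_t(g)}{\pi_{t+1}(g)}}=\sqrt{\frac{\pi_1(g)}{\pi_{m+1}(g)}}\;\prod_{t=1}^m\frac1{a_t}
\]
has expectation $1$, and it is at most $1/\delta$ with probability at least $1-\delta$. Since $\pi_1(g)/\pi_{m+1}(g)\geq1/|\cG|$, on this event
\[
\sum_{t=1}^m(1-a_t)\leq\sum_{t=1}^m\ln\frac1{a_t}\leq\frac12\ln|\cG|+\ln\frac1\delta .
\]
Choose $m\geq K\big(\ln|\cG|+2\ln(1/\delta)\big)/\eps$, using the bound on $\ln|\cG|$ in Lemma~\ref{lem:cand}. By \eqref{eq:par}, this has the stated order. Averaging \eqref{eq:adm} over the rounds gives $L(Q,y)\leq(\frac32+\theta)B(g,h,y)+2\eps$. By part (b) and $\theta\leq1/10$,
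\[
R(Q)\leq(1+\theta)^2\left(\tfrac32+\theta\right)\eta+11\eps\leq\left(\tfrac32+5\theta\right)\eta+11\eps\leq\left(\tfrac32+\gamma\right)\eta+\alpha,
\]
where the last step uses $\eta\leq1$. The total failure probability is at most $4\delta=\beta$.
\end{proof}

\begin{cor}[A single classifier with high probability]\label{cor:pac}
With sample sizes of the order given in Theorem~\ref{thm:main}, and $O\big(\frac1{\alpha(\alpha+\gamma)}\log\frac2{\alpha\beta}\big)$ further labeled examples, one can output a classifier $f$ such that $R(f)\leq(\frac32+\gamma)\eta+\alpha$ with probability at least $1-\beta$.
\end{cor}

\begin{proof}
Run $\cA_{\sf Rob}$ with parameters $(\gamma/2,\alpha/4,\beta/3)$, and draw $\lceil\frac5\alpha\ln\frac3\beta\rceil$ classifiers from $Q$. By Markov's inequality, each has error at most $R(Q)+\alpha/4$ with probability at least $\alpha/5$. So, except with probability $2\beta/3$, one of them has error at most $R_0=(\frac32+\frac\gamma2)\eta+\frac\alpha2$. Output the drawn classifier with the least robust error on the further examples. Let $\theta,\eps$ be as in \eqref{eq:par}. By Fact~\ref{fact:ch} and a union bound, except with probability $\beta/3$, its error is at most $(1+\theta)^2R_0+(2+\theta)\eps\leq(\frac32+\gamma)\eta+\alpha$.
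\end{proof}

\subsection{Bounding the excess error by information}\label{sec:round}

We begin with the polynomials that describe our voting rules. For odd $r$, let $M_r(p)$ be the probability that a $\mathrm{Binomial}(r,p)$ variable exceeds $r/2$. Define
\[
\Phi(p)\triangleq\frac{16M_7(p)+3p}{19},\qquad
W(p)\triangleq\frac{p^3+1-(1-p)^3}2=\frac12+\frac34\Big(p-\frac12\Big)+\Big(p-\frac12\Big)^3 .
\]
All these functions increase on $[0,1]$ and vanish at $0$. Since $M_7'(p)=140p^3(1-p)^3\leq35/16$, the function $\Phi$ is $2$-Lipschitz. Since $M_3(p)=3p^2-2p^3$, we have
\begin{equation}\label{eq:order}
M_3(p)+2W(p)=3p .
\end{equation}
Write $t=2p-1$. Integrating $M_7'$ gives $2\Phi(p)-1=(38t-35t^3+21t^5-5t^7)/19$, and hence
\[
p\,\Phi(p)-\frac{3p-1}2=\frac{t^2(1-t)}{76}\Big[(38-32t^2+10t^4)+t\,(3-11t^2+5t^4)\Big].
\]
For $|t|\leq1$, the first term in the brackets is at least $16$, and the second has absolute value at most $3$. Using also $\Phi(p)\geq3p/19$, we get for all $0\leq p\leq u\leq1$ that
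\begin{equation}\label{eq:slack}
\sigma(p,u)\triangleq u\,\Phi(p)-\frac{3p-1}2\;\geq\;\frac3{19}\,p\,(u-p)+\frac13(2p-1)^2(1-p)\;\geq\;0 .
\end{equation}
Finally, for a random variable $P\in[0,1]$, expanding the cubic term of $W$ gives
\begin{equation}\label{eq:gap}
\Gamma(P)\triangleq W(\E P)-\E W(P)=\E\Big[(P-\E P)^2\big(\tfrac32-P-2\,\E P\big)\Big].
\end{equation}

The binary case of Lemma~\ref{lem:round} needs the following claim, which we prove after the lemma.

\begin{claim}\label{clm:gap}
Let $(s,q,p)$ be a random triple in which $s\in\{-1,+1\}$, $q$ is a distribution on $\{-1,+1\}$, and $0\leq p\leq q(s)$. Put $P_b=p\,\ind(s=b)$ and $\bar q=\E q$, and let
\[
V=\Var(P_{-1})+\Var(P_{+1}),\qquad v=\Var\big(q(+1)\big),\qquad\bar\sigma=\E\,\sigma\big(p,q(s)\big).
\]
Then $\Delta\triangleq\sum_b\bar q(b)\,\Gamma(P_b)\geq V/32-20000\,(\bar\sigma+v)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
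We use two kinds of random classifiers.
\begin{itemize}[leftmargin=*]
\item An \emph{$r$-vote} draws $g'$ from the $g$-marginal of $\nu$. It then draws $h_1,\ldots,h_r$ independently from the law of $h$ given $g=g'$, and outputs their plurality vote.
\item An \emph{extreme vote}, defined for $k=2$, draws $h_1,h_2,h_3$ independently from the $h$-marginal of $\nu$, with no common $g'$. It outputs their minimum or their maximum according to a fair coin.
\end{itemize}
Let $\kappa=1/20000$ if $k=2$, and $\kappa=0$ otherwise. Let $Q$ be the mixture of a $7$-vote, a $1$-vote, a $3$-vote and an extreme vote, with respective weights
\[
\tfrac{16}{19},\qquad\tfrac3{19}-\tfrac{3\kappa}2,\qquad\tfrac\kappa2,\qquad\kappa .
\]

Fix $i\in[n]$ and consider the following functions of $g\sim\nu$:
\[
s=g_i,\qquad q=q_{g,i},\qquad p=\nu\big(h^{\cU}(x_i)=g_i=y_i\mid g\big),\qquad P_b=p\,\ind(s=b).
\]
Note that $p\leq q(s)$. Define $\bar q$, $\bar\sigma$ and $\Delta$ by the formulas in Claim~\ref{clm:gap}. Let $A$ be the probability that $f^{\cU}(x_i)=y_i$, where $f\sim Q$ and $y\sim\nu$ are independent. We will show that
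\begin{equation}\label{eq:goal}
1-A\leq\left(\tfrac32+\theta\right)(1-\E p)+K\,J_i(\nu).
\end{equation}
The lemma is the average of \eqref{eq:goal} over $i$.

If a strict majority of the voters equal $b$ on all of $\cU(x_i)$, then so does their plurality vote. So an $r$-vote has $f^{\cU}(x_i)=b$ with probability at least $\E M_r(P_b)$. In an extreme vote, each voter has $h_j^{\cU}(x_i)=b$ with probability at least $\E P_b$. For one outcome of the coin, three such voters suffice for $f^{\cU}(x_i)=b$. For the other outcome, one suffices. So the probability of this event is at least $W(\E P_b)$. By \eqref{eq:order},
\[
\Pb_{f\sim Q}\big[f^{\cU}(x_i)=b\big]\geq\E\,\Phi(P_b)+\kappa\,\Gamma(P_b).
\]
Multiplying by $\bar q(b)$ and summing over $b$ gives $A\geq\E[\bar q(s)\Phi(p)]+\kappa\Delta$. Equivalently,
\begin{equation}\label{eq:basic}
1-A\leq\tfrac32(1-\E p)-\bar\sigma-\kappa\Delta+T,\qquad\text{where }\;T\triangleq\E\Big[\big(q(s)-\bar q(s)\big)\Phi(p)\Big].
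\end{equation}

\paragraph{The case $k\geq3$:} Let $q'$ be an independent copy of $q$, and let $H=\|\sqrt q-\sqrt{q'}\|_2$. Then $\E H^2=2J_i(\nu)$. The triangle inequality on the coordinates other than $s$ gives $\sqrt{1-q'(s)}\leq\sqrt{1-q(s)}+H$. Hence
\[
q(s)-q'(s)\leq2H\sqrt{1-q(s)}+H^2\leq\theta(1-p)+\frac2\theta H^2 .
\]
The right side is nonnegative and $\Phi(p)\in[0,1]$, so $T\leq\theta(1-\E p)+\frac4\theta J_i(\nu)$. Since $\bar\sigma\geq0$ and $\kappa=0$, this proves \eqref{eq:goal}.

\paragraph{The case $k=2$:} Let $V$ and $v$ be as in Claim~\ref{clm:gap}. By Cauchy--Schwarz and the Lipschitz bound on $\Phi$,
\[
T=\sum_b\Cov\big(q(b),\Phi(P_b)\big)\leq2\sqrt v\,\sum_b\sqrt{\Var(P_b)}\leq\sqrt{8vV}\leq\frac{\kappa V}{32}+\frac{64v}\kappa .
\]
The claim gives $\kappa\Delta\geq\kappa V/32-\bar\sigma-v$. When we substitute both bounds into \eqref{eq:basic}, the terms in $V$ and $\bar\sigma$ cancel, leaving
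\[
1-A\leq\tfrac32(1-\E p)+(1+64/\kappa)\,v .
\]
Squaring is $2$-Lipschitz on $[0,1]$, so $2v=\sum_b\Var(q(b))\leq4J_i(\nu)$. Since $2(1+64/\kappa)\leq3\cdot10^6$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:gap}]
Write $u=q(s)$, $\sigma=\sigma(p,u)$ and $\zeta=\bar\sigma+v$. By \eqref{eq:gap}, we always have $\Delta\geq-\frac32V$. So the claim holds if $V\leq2320\,\zeta$. From now on, assume that
\begin{equation}\label{eq:assume}
V>2320\,\zeta .
\end{equation}
We first show that this forces $p$ and $\bar q$ to be close to $1/2$. We then bound $\Gamma(P_b)$ in that regime.

\paragraph{Rounding $p$:} Let $p^*=1$ if $p>3/4$, and $p^*=1/2$ otherwise. In both cases $(2p-1)^2(1-p)\geq(p-p^*)^2$, so \eqref{eq:slack} gives $(p-p^*)^2\leq3\sigma$. It also gives $u-p\leq26\sigma$. Indeed, $\sigma\geq\frac3{76}(u-p)$ if $p\geq1/4$, and $\sigma\geq\frac1{16}$ if $p<1/4$. Let $q^*=p^*$ if $s=+1$, and $q^*=1-p^*$ if $s=-1$. Then
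\[
\E\big(q(+1)-q^*\big)^2=\E(u-p^*)^2\leq58\,\bar\sigma,\qquad\text{and so}\qquad\Var(q^*)\leq116\,\bar\sigma+2v\leq116\,\zeta .
\]
The variable $q^*$ takes values in $\{0,\frac12,1\}$. Thus two independent copies of it differ with probability at most $8\Var(q^*)$. Its most likely value $q_0$ therefore satisfies $\Pb[q^*\neq q_0]\leq928\,\zeta$.

Suppose that $q_0\in\{0,1\}$. The event $q^*=q_0$ then determines $s$ and forces $p^*=1$. On this event, each $P_b$ is within $|p-p^*|$ of a constant. This gives $V\leq2(3+928)\zeta$, contrary to \eqref{eq:assume}. Hence $q_0=1/2$, and $p^*=1/2$ whenever $q^*=q_0$. It follows that
\[
\xi^2\triangleq\E\big(p-\tfrac12\big)^2\leq\big(3+\tfrac{928}4\big)\zeta=235\,\zeta,\qquad
\big(\bar q(+1)-\tfrac12\big)^2\leq\big(58+\tfrac{928}4\big)\zeta=290\,\zeta .
\]
Since $V\leq1/2$, assumption \eqref{eq:assume} gives $290\,\zeta<1/16$. Thus $\bar q(b)\geq1/4$ for both values of $b$.

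\paragraph{Bounding $\Gamma(P_b)$:} Let $w_b=\Pb[s=b]$, $\rho=\sqrt{w_{-1}w_{+1}}$ and $\omega_b=\sqrt{\Var(P_b)}$. The $L^2$ distance between $P_b$ and $\frac12\ind(s=b)$ is at most $\xi$. Hence $|\omega_b-\rho/2|\leq\xi$ and $\E P_b\leq w_b/2+\xi$. Together with $P_b\leq p$, this gives
\[
\tfrac32-P_b-2\,\E P_b\geq w_{-b}-\big|p-\tfrac12\big|-2\xi .
\]
Insert this into \eqref{eq:gap}, and use $|P_b-\E P_b|\leq1$ and Cauchy--Schwarz. Since $\omega_b^2\geq\rho^2/4-\rho\xi$ and $\omega_b\leq\rho/2+\xi$, we get
\[
\Gamma(P_b)\geq w_{-b}\,\omega_b^2-3\xi\omega_b\geq\frac{w_{-b}\,\rho^2}4-\frac52\rho\xi-3\xi^2 .
\]
Now $\sum_b\bar q(b)\,w_{-b}\geq1/4$ and $V\leq2(\rho/2+\xi)^2\leq\rho^2+4\xi^2$. Therefore
\[
\Delta\geq\frac{\rho^2}{16}-\frac52\rho\xi-3\xi^2\geq\frac{\rho^2}{32}-53\,\xi^2\geq\frac V{32}-54\,\xi^2\geq\frac V{32}-20000\,\zeta.\qedhere
\]
\end{proof}

\section{Lower Bounds on the Labeled and Unlabeled Sample Sizes}

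In this section we show that the bounds of Theorem~\ref{thm:main} are tight. We start with the labeled sample size for $k\geq3$. The construction makes the learner guess between two labels that are almost equally likely. The third label takes away a little probability, which makes a blind guess slightly too costly.

\begin{thm}\label{thm:three}
Let $k\geq3$, $d\geq1$ and $\alpha+\gamma\leq1/384$. There is a finite class $\cH$ and a map $\cU$, of dimension $d$, for which every $(\gamma,\alpha)$-learner needs
\[
m>\frac d{2\cdot10^6\,\alpha(\alpha+\gamma)}
\]
labeled examples. This holds even if the learner knows the marginal distribution.
\end{thm}

\begin{proof}
Let $m$ be the integer part of the stated bound. It suffices to rule out learners with exactly $m$ labeled examples. Set
\[
t=32(\alpha+\gamma)\leq\tfrac1{12},\qquad w=\frac{\alpha}{2(\alpha+\gamma)}\leq\tfrac12,\qquad N=\big\lceil(m+1)^2/\alpha\big\rceil .
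\]

\paragraph{The class:} The domain consists of a point $o$ and pairs $(a_{j,l},b_{j,l})$ for $j\in[d]$ and $l\in[N]$. Let
\[
\cU(o)=\{o\},\qquad\cU(a_{j,l})=\{a_{j,l},b_{j,l}\},\qquad\cU(b_{j,l})=\{b_{j,l},o\}.
\]
Call three of the labels $1,2,3$. A function $h$ is in $\cH$ if, for some $z\in\{1,2\}^d$, it has $h(o)=3$, $h(a_{j,l})=z_j$ and $h(b_{j,l})\in\{z_j,3\}$ for all $j,l$. On each pair, $h^{\cU}$ equals $(z_j,\star)$ or $(\star,3)$. Only the points $a_{j,l}$ can receive two different labels other than $\star$, and two such points with the same $j$ never receive the labels $1$ and $2$ together. So the dimension is $d$.

\paragraph{The distributions:} The point $o$ has mass $1-w$ and label $3$. The remaining mass is uniform on the other points. Draw $z$ uniformly from $\{1,2\}^d$. Independently for each pair $(a_{j,l},b_{j,l})$, fix its labels to be
\[
(z_j,\,1)\ \text{ w.p. }\tfrac12+2t,\qquad(3-z_j,\,3)\ \text{ w.p. }\tfrac12-3t,\qquad(3,\,3)\ \text{ w.p. }t .
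\]
This defines a random distribution $\cD$ with a fixed marginal, so unlabeled examples carry no information. Some $h\in\cH$ is robustly correct on $o$ and on one point of every pair. Hence $\eta\leq w/2$.

Let $\bar\cD_z$ be the average of $\cD$ given $z$. The expected error of the learner is its probability of failing on an $(m+1)$-st example. Two of the $m+1$ points lie in the same pair with probability at most $(m+1)^2/(2N)\leq\alpha/2$. Otherwise, their labels are independent given $z$ and the points. So replacing $\cD$ by $\bar\cD_z$, for both training and testing, changes the expected error by at most $\alpha/2$.

\paragraph{The error of a classifier:} For a classifier $f$, let
\[
\chi_{j,l}=\ind\big(f(b_{j,l})=z_j\big)-\ind\big(f(b_{j,l})=3-z_j\big),
\]
and let $\bar\chi$ be the average of these numbers. We claim that
\begin{equation}\label{eq:three}
R(f;\bar\cD_z)\geq\frac{3w}4+\frac{wt}4-\frac{5wt}4\,\bar\chi .
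\end{equation}
The right side is at most $w\leq1-w$, so this holds if $f(o)\neq3$. Suppose that $f(o)=3$. For one pair, add up the conditional probabilities that $f$ is robustly correct at its two points. The sum is at most $\frac12+2t$ if $f(b_{j,l})=z_j$, at most $\frac12-3t$ if $f(b_{j,l})=3-z_j$, and at most $t+(\frac12-2t)$ otherwise. In all cases it is at most $\frac12-\frac t2+\frac{5t}2\chi_{j,l}$, which gives \eqref{eq:three}.

If $z$ and $z'$ differ only in coordinate $j$, then
\[
\mathrm{KL}\big(\bar\cD_z\,\|\,\bar\cD_{z'}\big)=\frac w{2d}\cdot5t\,\ln\frac{1/2+2t}{1/2-3t}\leq\frac{50wt^2}d .
\]
We have $wt^2=512\,\alpha(\alpha+\gamma)$. By Pinsker's inequality, the two laws of the labeled sample are within total variation distance $5\sqrt{mwt^2/d}\leq1/10$. Pairing $z$ with $z'$ shows that $\E\chi_{j,l}\leq1/10$ for the output of the learner. By \eqref{eq:three},
\[
\E\Big[R(f;\cD)-\left(\tfrac32+\gamma\right)\eta\Big]\geq\frac{wt}8-\frac{\gamma w}2-\frac\alpha2\geq2\alpha-\frac\alpha4-\frac\alpha2>\alpha .
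\]
So the learner violates Definition~\ref{def:learner} for some $\cD$.
\end{proof}

Next we show that the fast binary rate does not extend to the unlabeled sample size.

\begin{thm}\label{thm:unl}
Let $k\geq2$ and $\alpha+\gamma\leq1/8$, and let $D\geq8\ln(1/\alpha)$ be an integer. There is a pair $(\cH,\cU)$ of dimension $0$, with $\Lambda=O(D)$, for which every $(\gamma,\alpha)$-learner with $m\leq D/4$ needs
\[
m_u>\frac D{100\,\alpha(\alpha+\gamma)} .
\]
\end{thm}

\begin{proof}
Call two of the labels $\pm1$. The domain consists of points $o_+,o_-$ and pairs $(a_l,b_l)$ for $l\in\{0,1\}^D$. Let
\[
\cU(o_\pm)=\{o_\pm\},\qquad\cU(a_l)=\{a_l,b_l,o_+\},\qquad\cU(b_l)=\{a_l,b_l,o_-\}.
\]
For $z\in\{0,1\}^D$, let $\chi_z(l)=(-1)^{\langle z,l\rangle}$. Define $h_z(o_\pm)=\pm1$ and $h_z(a_l)=h_z(b_l)=\chi_z(l)$, and let $\cH$ consist of these $2^D$ functions. At each point, at most one label occurs as a value of the functions $h_z^{\cU}$, so the dimension is $0$. Robust empirical risk minimization gives $\Lambda=O(\log|\cH|)=O(D)$.

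Set $t=4(\alpha+\gamma)\leq\frac12$ and $w=\frac{\alpha}{3(\alpha+\gamma)}\leq\frac13$. The distribution $\cD_z$ is labeled by $h_z$. It gives mass $(1-w)/2$ to each of $o_\pm$, and mass $w2^{-D}$ to each pair. Within a pair, a fraction $\frac12+t$ of the mass goes to the point where $h_z$ is robustly correct. Thus $\eta\leq w(\frac12-t)$.

For a classifier $f$, let $\phi(l)=+1$ if $f(a_l)=+1$, and $\phi(l)=-1$ otherwise. Let $\hat\phi(z)=2^{-D}\sum_l\phi(l)\chi_z(l)$. If $f$ mislabels $o_+$ or $o_-$, its error is at least $w$. Otherwise, $f$ can be robustly correct only on the heavier point of pair $l$, and only if $\phi(l)=\chi_z(l)$. In both cases,
\begin{equation}\label{eq:unl}
R(f;\cD_z)\geq w\left(1-\Big(\frac12+t\Big)\frac{1+\hat\phi(z)}2\right).
\end{equation}

Consider a reference experiment in which the two points of each pair have equal mass, and each labeled example from a pair gets a fresh uniform label in $\{\pm1\}$. Write $\E_0$ for expectation in this experiment. Let $Z_z$ be the likelihood ratio of the learner's input under $\cD_z$ with respect to it. Then
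\[
\E_0Z_z^2=\big(1-w+2w(1+4t^2)\big)^m\,(1+4wt^2)^{m_u}\leq2^me^{4wt^2m_u}.
\]
Suppose that $m_u$ is at most the stated bound, so that $2wt^2m_u\leq D/8$. Draw $z$ uniformly. By Cauchy--Schwarz and Parseval's identity $\sum_z\hat\phi(z)^2=1$, the output of the learner satisfies
\[
\E\,\hat\phi(z)=2^{-D}\sum_z\E_0\big[Z_z\hat\phi(z)\big]\leq2^{-D/2}\,2^{m/2}\,e^{2wt^2m_u}\leq2^{-3D/8}e^{D/8}\leq e^{-D/8}\leq\alpha .
\]
By \eqref{eq:unl}, the expected error exceeds $(\frac32+\gamma)\,w\,(\frac12-t)$ by at least $w\big(t-\frac\alpha2-\frac\gamma2\big)=\frac76\alpha$.
\end{proof}

\paragraph{Near-optimality of the sample sizes:} It remains to recall the realizable lower bound \cite{EHKV89,AHM22}, which applies to every class of dimension $d\geq2$ when $\alpha\leq1/8$. Take points $x_1,\ldots,x_d$ and sets $Y_1,\ldots,Y_d$ that witness the dimension, and label each $x_j$ uniformly from $Y_j$. Give mass $8\alpha/(d-1)$ to each of the first $d-1$ points, and the rest to $x_d$. Then $\eta=0$. If $m\leq(d-1)/(16\alpha)$, each of the first $d-1$ points is missing from the labeled sample with probability at least $1/2$, so the expected error is at least $2\alpha$. Hence $m=\Omega(d/\alpha)$. This matches Theorem~\ref{thm:main} for $k=2$, and also for $k\geq3$ when $\gamma$ is bounded away from $0$. Theorem~\ref{thm:three} covers the remaining range. The same argument, applied to a shattered set with $\cU(x)=\{x\}$, concerns labels only. For the unlabeled sample size we rely on Theorem~\ref{thm:unl}.

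Theorem~\ref{thm:unl} extends to $\gamma\in(1/16,1]$ and $\alpha\leq1/24$ with the bound $m_u=\Omega(D/\alpha)$. Run its proof with $t=1/2$ and $w=4\alpha$. Then $\eta=0$, and $2wt^2m_u\leq D/8$ whenever $m_u\leq D/(16\alpha)$. By \eqref{eq:unl}, the expected error is at least $w(1-\alpha)/2>\alpha$. Thus, for all small enough $\alpha$ and all $\gamma\in[0,1]$, the unlabeled sample size in Theorem~\ref{thm:main} is nearly optimal among learners whose labeled sample size does not depend on $\Lambda$.

\begin{remark}
For $k=2$, the additive term in Corollary~\ref{cor:pac} is $\tilde O(d/\alpha)$ whenever $\alpha+\gamma\geq1/d$. For $k\geq3$, it is always dominated by the main term. We do not know whether it is necessary for a single binary classifier when $\alpha+\gamma<1/d$. We have not optimized the logarithmic factors, and $\cA_{\sf Rob}$ is not computationally efficient.
\end{remark}

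\appendix
\section{Proof of Lemma~\ref{lem:cand}}\label{app:cand}

We first record the boosting argument of \cite{MY16,MHS19} in the form that we need.

\begin{claim}\label{clm:boost}
Let $E$ be a nonempty set of at most $t$ examples. Consider a finite family of predictors, each of which succeeds on some subset of $E$. Suppose that for every distribution on $E$, some member succeeds with probability at least $2/3$. Then there are $r(t)$ members, possibly repeated, such that a strict majority of them succeed on each example in $E$.
\end{claim}

\begin{proof}
By the minimax theorem, some distribution over the family succeeds on each example with probability at least $2/3$. Draw $r(t)$ members from it independently. By Hoeffding's inequality, a given example lacks a strict majority with probability at most $e^{-r(t)/18}<1/t$. A union bound finishes the proof.
\end{proof}

\paragraph{The weak learner $\cB_0$:} Fix the pool. For nonempty $I\subseteq[n]$, let
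\[
\Pi(I)=\big\{(h^{\cU}(x_i))_{i\in I}:h\in\cH\big\}\cap\cY^I .
\]
This set has Natarajan dimension at most $d$, so $|\Pi(I)|\leq(|I|k^2)^d$ by Natarajan's lemma \cite[Lemma~29.4]{SSBD14}. Let $s_0$ be the least positive integer with $d\log_2\big((s_0+1)k^2\big)\leq(s_0+1)/3$. Then $s_0=O(d\log(dk))$.

Given a tuple $S$ of $s_0$ labeled indices, $\cB_0$ labels an index $i$ as follows. If $i$ occurs in $S$, it returns the label of the first occurrence. Otherwise, let $I$ consist of $i$ and the indices in $S$. It returns the plurality label at $i$ among the patterns in $\Pi(I)$ that agree with $S$ on all indices smaller than $i$. If there is no such pattern, it returns a fixed label.

Consider $s_0+1$ examples of the form $(i,h^{\cU}(x_i))$ for a single $h\in\cH$, none labeled $\star$. Predict each of them from the others. The set $I$ is the same in all these predictions, and repeated indices are predicted correctly. Scan $I$ in increasing order. Each mistake at least halves the number of patterns consistent with the labels so far, and the true pattern always survives. So there are at most $\log_2|\Pi(I)|\leq(s_0+1)/3$ mistakes. By exchangeability, $\cB_0$ has expected error at most $1/3$ under every distribution on such examples. In particular, some tuple from the support of that distribution yields error at most $1/3$.

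\begin{proof}[Proof of Lemma~\ref{lem:cand}]
The integer $n_0$ is bounded by a polynomial in $d$, $k$, $1/\eps$ and $\log(1/\delta)$. A member of $\cG$ is described by $\ell$ positions among the $n_0$ draws, together with $\ell$ labels. Hence $\ln|\cG|\leq\ell\ln(n_0k)=O\big(d\log^3\frac{dk}{\eps\delta}\big)$.

\paragraph{Part (a):} Condition on the pool, and let $I_0=\{i:h_0^{\cU}(x_i)\neq\star\}$. Every distribution on $\{(x_i,h_0^{\cU}(x_i)):i\in I_0\}$ is robustly realizable. Apply Claim~\ref{clm:boost} to the outputs of $\cB$, where success means robust correctness. This gives $h\in\cF_0$ with $h^{\cU}(x_i)=h_0^{\cU}(x_i)$ for all $i\in I_0$. If $I_0$ is empty, any $h$ has this property.

Call an index $i$ \emph{bad} for $g$ if $i\in I_0$ and $g_i\neq h_0^{\cU}(x_i)$. Applying Claim~\ref{clm:boost} to $\cB_0$ in the same way gives $g\in\cG$ for which none of the $n_0$ drawn indices is bad. For a fixed description, the resulting vector is independent of the draws at the other positions, of which there are at least $n_0-\ell$. So the probability that it has more than $\eps n$ bad indices, none of them drawn, is at most $e^{-\eps(n_0-\ell)}$. By a union bound and the choice of $n_0$, the vector $g$ has at most $\eps n$ bad indices except with probability $\delta$. In that case $B(g,h,y)\leq L(h_0,y)+\eps$. By Fact~\ref{fact:ch}, $L(h_0,y)\leq(1+\theta)R(h_0)+\eps$ except with probability $\delta$.

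\paragraph{Part (b):} A member of $\cF$ is described by one of five aggregation rules, together with $\ell'=7\Lambda\,r(n)$ pool indices and $\ell'$ labels. For a fixed description, the classifier $f$ is independent of the $n'\geq n-\ell'$ examples whose indices do not occur in it. Its empirical error on these examples is at most $\frac n{n'}L(f,y)$. Apply Fact~\ref{fact:ch} to them, multiply by $n'/n$, and take a union bound over the descriptions. Except with probability $\delta$, every $f\in\cF$ satisfies
\[
R(f)\leq(1+\theta)L(f,y)+\frac{2\big(\ell'\ln(nk)+\ln(5/\delta)\big)}{\theta n}+\frac{\ell'}n .
\]
Since $\ell'=O(\Lambda\log n)$, the last two terms add up to at most $\eps$ for all $n$ in the stated range.
\end{proof}

\end{document}
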